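# When Conjugate Gradient Diverges in Graph-based Semi-supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Harmonic label prediction reduces to a linear system in the random-walk Laplacian of a similarity graph. Sharma and Jones (2023) speed up graph learning by solving this system with the classical conjugate gradient method. The matrix has a positive real spectrum, but it is symmetric only if adjacent unlabeled nodes have equal degrees, so the classical convergence theory does not apply. The method nevertheless performs well in their experiments. We ask what it does on such a matrix.

Suppose the symmetric part of a matrix is positive definite with condition number $\kappa$, and the skew part has relative size $\eta$. We show that conjugate gradient keeps its usual $\sqrt\kappa$ rate for $1/\eta$ iterations and reaches error $\exp(-\Omega(1/(\eta\sqrt\kappa)))$. This exponent is optimal up to a logarithm. However, for every such matrix with $\eta>0$ there is a right-hand side on which the error then grows linearly, and one non-real eigenvalue causes divergence for almost every right-hand side. The method also diverges on semi-supervised instances with two tight clusters of unequal size. This happens throughout any given range of bandwidths and is stable under perturbation of the data.

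## 1 Introduction

Graph-based semi-supervised learning spreads a few known labels over a graph that encodes the similarity of examples. The harmonic algorithm of Zhu et al. (2003) does this by solving one linear system. Its accuracy depends on the bandwidth used for the edge weights, and learning the bandwidth requires many such solves (Balcan and Sharma, 2021). Sharma and Jones (2023) replace each matrix inversion by a few iterations of the conjugate gradient method (CG), and report large speedups with little change in accuracy.

Their Algorithm 2 runs the original CG recurrence on $I-P_{UU}$, where $P$ is the transition matrix of the random walk on the graph and $U$ is the set of unlabeled nodes. The proof of their Theorem 5.1 identifies this matrix with the symmetrically normalized Laplacian and applies the standard convergence bound. The two matrices are similar but in general unequal, and CG is not invariant under similarity. It is easy to repair the algorithm (Remark 2). The repair leaves open whether the algorithm converges as written, and why it works in practice.

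One might expect a small asymmetry to cost only a little speed, as it does for many iterative methods. We show that CG can instead behave like an asymptotic series. Its error first falls to a level that is exponentially small in the inverse of the asymmetry, and then goes to infinity. This happens in exact arithmetic and for matrices arbitrarily close to the identity.

### 1.1 Main Contributions

- (Section 3) We identify two quantities that vanish along symmetric CG and compute their drift exactly in the nonsymmetric case. They give the accelerated rate for $1/\eta$ iterations, with no dependence on the dimension.
- (Section 4) We prove that CG converges for every right-hand side if and only if the matrix is symmetric and definite. When the symmetric part is positive definite and some eigenvalue is non-real, CG diverges outside a subspace of codimension two. We also show that the accuracy obtained in Section 3 is optimal up to a logarithm in the exponent.
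- (Section 5) For graphs, we recover the iteration count of Sharma and Jones (2023) for soft labels when adjacent degrees are close enough. We then prove divergence for an open set of two-cluster instances with their actual labels. On these instances CG misclassifies every unlabeled point for a positive fraction of iteration counts, even when the exact harmonic solution makes no mistake.

### 1.2 Related Work

**Nonsymmetric systems.** It is folklore that CG can fail without symmetry, and the literature has concentrated on designing other methods. Concus and Golub (1976) and Widlund (1978) give a modified short recurrence for the identity plus a skew matrix. Eisenstat et al. (1983) give methods that converge whenever the symmetric part is positive definite, and Chan et al. (1998) consider nearly symmetric systems. The closest characterization is that of Faber and Manteuffel (1984), who determine which matrices admit an optimal Krylov method with short recurrences. It does not say whether the unmodified recurrence converges once optimality is lost. To our knowledge that question has not been answered.

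**Perturbed conjugate gradient.** Golub and Ye (1999), Notay (2000) and Knyazev and Lashuk (2007) analyze modified forms of CG with inexact or variable preconditioners. Bouwmeester et al. (2013) observe numerically that standard CG stalls with a nonsymmetric preconditioner. Finite-precision analyses (Greenbaum, 1989; Musco et al., 2018) allow small errors in each matrix-vector product, and the skew part could be treated as such an error. That compares the iterates with the solution of the symmetrized system, which already differs from the true solution at first order in the skew part. Our bound is exponentially small in $1/\eta$.

We borrow two ideas. The normalization (1) of the search directions is standard in the analysis of the Fletcher–Reeves method (Zoutendijk, 1970). Powell (1977) showed that this method can jam, with its search direction staying nearly orthogonal to the gradient. We show that asymmetry drives the iteration into that state.

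**Learning the graph.** Balcan and Sharma (2021) introduced data-driven graph selection. Later work treats other parameter families and the complexity of tuning (Balcan et al., 2024; Du et al., 2025; Sharma, 2026). Our concern is the solver inside the tuning loop.

## 2 Notation and Formal Setup

An instance has $n$ points with distances $d(u,v)$. It consists of a set $L$ with labels $f_L\in\{0,1\}^L$ and an unlabeled set $U$. The graph $G(k,\sigma)$ has weight $w(u,v)=e^{-d(u,v)^2/\sigma^2}$ when $u\ne v$ are each among the other's $k$ nearest neighbors, and weight $0$ otherwise. We assume that every component contains a labeled node. Let $D_u=\sum_vw(u,v)$ and $P_{uv}=w(u,v)/D_u$ for $u\in U$. The harmonic soft labels solve
$$(I-P_{UU})f_U=P_{UL}f_L,$$
and are rounded at $1/2$ to give predictions. Norms are Euclidean unless marked, and arithmetic is exact.

**Definition 1** (Conjugate gradient; Hestenes and Stiefel, 1952). Given a real square matrix $A$ and a vector $b$, set $x_0=0$, $p_0=r_0=b$, and
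$$\alpha_t=\frac{\|r_t\|^2}{p_t^\top Ap_t},\quad x_{t+1}=x_t+\alpha_tp_t,\quad r_{t+1}=r_t-\alpha_tAp_t,\quad p_{t+1}=r_{t+1}+\frac{\|r_{t+1}\|^2}{\|r_t\|^2}p_t.$$
If $r_t=0$, the iteration stays at $x_t$. If $r_t\neq0$ and $p_t^\top Ap_t=0$, it *breaks down*.

*Problem statement*: Determine the behavior of the error $e_t=A^{-1}b-x_t$ for nonsymmetric $A$, and in particular for $A=I-P_{UU}$ and $b=P_{UL}f_L$.

**Definition 2** (Asymmetry). Write $A=H+S$ with $H$ symmetric and $S$ skew-symmetric. When $H\succ0$, let $\mu$ and $\Lambda$ be its smallest and largest eigenvalues, $\kappa=\Lambda/\mu$, and $\|x\|_H^2=x^\top Hx$. The *asymmetry* of $A$ is the least $\eta$ such that $|x^\top Sy|\le\eta\|x\|_H\|y\|_H$ for all $x,y$.

We record some identities that need no symmetry. While $r_t\ne0$, put $q_t=p_t/\|r_t\|^2$ and $m_t=q_t^\top Aq_t$, with $q_{-1}=0$. Then $Ae_t=r_t$ and
$$q_t=q_{t-1}+\frac{r_t}{\|r_t\|^2},\qquad r_{t+1}=r_t-\frac{Aq_t}{m_t},\qquad e_{t+1}=e_t-\frac{q_t}{m_t}.\tag{1}$$
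By induction,
$$q_t^\top r_t=1,\qquad q_t^\top r_{t+1}=0.\tag{2}$$
In particular $q_t\ne0$, so there is no breakdown when $H\succ0$.

Let $N_t=\|q_t\|^2$, $s_t=\|q_{t-1}\|\|r_t\|$ and $c_t=(1+s_t^2)^{-1/2}$. The last two are the tangent and cosine of the angle between $p_t$ and $r_t$. By (1) and (2),
$$N_t=\sum_{j=0}^t\|r_j\|^{-2},\qquad N_t\|r_t\|^2=1+s_t^2,\qquad \frac{N_t}{N_{t-1}}=1+\frac1{s_t^2}=\frac1{1-c_t^2}\quad(t\ge1).\tag{3}$$
Thus, in a run that never terminates, boundedness of $N_t$ forces $\|r_t\|\to\infty$.

## 3 Conjugate Gradient with Approximate Symmetry

The results of this section and the next apply to general matrices. Let $\Phi_t=\|e_t\|_H^2=e_t^\top r_t$, and define
$$J_t=m_t\,r_t^\top r_{t+1},\qquad K_t=N_t\Phi_t-q_t^\top e_t.$$

**Lemma 3.1.** *Suppose $H\succ0$. Then $J_0=K_0=0$ and, while the residuals are nonzero,*
$$J_t-J_{t-1}=2q_t^\top Sr_t,\qquad K_{t+1}-K_t=\frac{2N_t}{m_t}\,q_t^\top Se_t,\qquad \Phi_{t+1}=\Phi_t-\frac{1-2q_t^\top Se_t}{m_t}.$$

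*Proof.* The initial values follow from $q_0=b/\|b\|^2$ and (2). Use (1) to eliminate $r_{t+1}$ from $J_t$ and $r_{t-1}$ from $J_{t-1}$:
$$J_t=m_t\|r_t\|^2-r_t^\top Aq_t=\|r_t\|^2\,q_{t-1}^\top Aq_t,\tag{4}$$
$$J_{t-1}=m_{t-1}\|r_t\|^2+r_t^\top Aq_{t-1}=\|r_t\|^2\,q_t^\top Aq_{t-1}.$$
The difference is $2\|r_t\|^2q_{t-1}^\top Sq_t=2q_t^\top Sr_t$.

Next, (2) gives $\Phi_{t+1}=e_t^\top r_{t+1}=\Phi_t-e_t^\top Aq_t/m_t$, and $e_t^\top Aq_t=q_t^\top(A-2S)e_t=1-2q_t^\top Se_t$. This proves the third identity.

Finally, (1) and (3) give $K_{t+1}=N_t\Phi_{t+1}-q_t^\top e_{t+1}$. Substituting the third identity and $q_t^\top e_{t+1}=q_t^\top e_t-N_t/m_t$ proves the second. ∎

**Theorem 3.2.** *Suppose $H\succ0$. For every $b$,*
$$\|e_t\|\le\frac{5\|b\|}{\mu}\exp\Big(-\frac{t}{9\sqrt\kappa}\Big)\qquad\text{whenever }\eta t\le1.$$
*For all $t$, we have $\|e_t\|\le(1+2\eta t)\|b\|/\mu$.*

*Proof Sketch.* A step can make progress by increasing $N_t$ or by decreasing $\Phi_t$. Lemma 3.1 shows that $\mu N_t\Phi_t$ and $m_t\|r_t\|^2/\Lambda$ are both at most $(1+2\eta t)^2$. For $\eta t\le1$, the product of the two relative gains is therefore of order at least $1/\kappa$, apart from a small correction due to $S$. Their sum is then of order at least $1/\sqrt\kappa$. The full proof is in Appendix A. ∎

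## 4 Divergence without Symmetry

In two dimensions the drift of $J_t$ can keep a fixed sign forever. This is enough to treat every nonsymmetric matrix.

**Definition 3.** A *skew plane* of $A$ is a two-dimensional invariant subspace $E$ on which the form $x^\top Sy$ is not identically zero. We orient $E$ so that $x^\top Sy=\omega\,(x\wedge y)$ on $E$ with $\omega>0$, where $\wedge$ is the signed area. A vector $b\in E$ is *forward* if $Ab\wedge b>0$.

For orthonormal $x,y\in E$ we have $Ax\wedge x+Ay\wedge y=2\omega$. So at least half of the directions in a skew plane are forward.

**Theorem 4.1.** *Suppose $H\succ0$ and $b$ is a forward vector in a skew plane. Let $\beta=\omega/\Lambda$ and $B=\|A\|/\mu$. For all $t$,*
$$\|r_t\|\ \ge\ \|b\|\,\sin\angle(b,Ab)\;e^{-3\sqrt B/\beta}\,\max\{1,\ \beta t/2-B\}.$$
*In particular $\|e_t\|=\Theta(t)$.*

*Proof.* All iterates lie in $E$. Put $\tilde s_t=q_{t-1}\wedge r_t$, which also equals $q_t\wedge r_t$ when $r_t\ne0$. By (2), $|\tilde s_t|=s_t$. Since $b$ is forward, $\tilde s_1=(Ab\wedge b)/b^\top Ab>0$.

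Vectors in a plane satisfy $\|q\|^2\,x^\top y=(q^\top x)(q^\top y)+(q\wedge x)(q\wedge y)$. With (2) this gives $N_t\,r_t^\top r_{t+1}=\tilde s_t\tilde s_{t+1}$. Lemma 3.1 therefore becomes
$$\frac{m_t}{N_t}\,\tilde s_t\tilde s_{t+1}=2\omega\sum_{j=1}^t\tilde s_j.\tag{5}$$
By induction $\tilde s_t>0$ for all $t\ge1$. Hence $\tilde s_t=s_t$ and the iteration never terminates.

Let $T_t=\sum_{j=1}^ts_j$. Since $m_t\le\Lambda N_t$, (5) gives $s_ts_{t+1}\ge2\beta T_t$, and in particular $s_t\ge2\beta$ for $t\ge2$. We claim that $T_t\ge\beta t^2/4$ for $t\ge2$. This holds for $t=2,3$. For $t\ge3$, induction gives
$$T_{t+1}\ge T_{t-1}+2\sqrt{s_ts_{t+1}}\ge\beta\Big(\frac{(t-1)^2}4+\sqrt2\,t\Big)\ge\frac{\beta(t+1)^2}4.$$
So $s_ts_{t+1}\ge\beta^2t^2/2$ for $t\ge2$.

By (1), $s_{t+1}-s_t=(Aq_t\wedge q_t)/m_t$. Therefore
$$1+(s_{t+1}-s_t)^2=\|q_t\|^2\|Aq_t\|^2/m_t^2\le B^2.$$
It follows that $s_t\ge\beta t/2-B$, and that
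$$(1+s_t^{-2})(1+s_{t+1}^{-2})=1+\frac{2s_ts_{t+1}+(s_{t+1}-s_t)^2+1}{(s_ts_{t+1})^2}\le\Big(1+\frac B{s_ts_{t+1}}\Big)^2.$$
Apply this for $t=2,4,6,\dots$ in (3), and use $\prod_{j\ge1}(1+x^2/j^2)=\sinh(\pi x)/(\pi x)\le e^{\pi x}$. For every $t$ we get
$$\|b\|^2N_t\le(1+s_1^{-2})\prod_{j\ge1}\Big(1+\frac B{2\beta^2j^2}\Big)^2\le\frac{e^{6\sqrt B/\beta}}{\sin^2\angle(b,Ab)}.$$
The lower bound now follows from $\|r_t\|^2=(1+s_t^2)/N_t$. Theorem 3.2 gives the matching linear upper bound. ∎

**Remark 1.** Let $A=\begin{pmatrix}1&\eta\\-\eta&1\end{pmatrix}$ with $\eta>0$, a multiple of a rotation. Every $b\neq0$ is forward and $s_t=\eta t$. So for $t\ge1$,
$$\frac{\|r_t\|}{\|b\|}=\eta t\prod_{j=1}^{t-1}\Big(1+\frac1{\eta^2j^2}\Big)^{-1/2}\ \sim\ t\sqrt{\frac{\pi\eta}{\sinh(\pi/\eta)}}\quad(t\to\infty).$$
For small $\eta$, the residual falls to roughly $e^{-\pi/(2\eta)}$ before it diverges.

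**Theorem 4.2.** *CG on a real matrix $A$ converges without breakdown for every $b$ if and only if $A$ is symmetric and definite. In particular, it does so on $I-P_{UU}$ if and only if $D_u=D_v$ for all adjacent $u,v\in U$.*

*Proof.* Sufficiency is classical. If $H$ is not definite, some $b\ne0$ has $b^\top Ab=0$, and the first step breaks down. Negating $A$ and $b$ leaves the iterates unchanged, so it remains to find a skew plane when $H\succ0$ and $S\ne0$.

If $A$ is not diagonalizable over $\mathbb R$, a non-real eigenvalue or a Jordan chain gives an invariant plane on which it is not diagonalizable over $\mathbb R$. Otherwise, since $A\ne A^\top$, two eigenvectors with distinct eigenvalues are not orthogonal, and we take their span. In both cases the restriction of $A$ is not symmetric, so Theorem 4.1 applies.

The matrix $I-P_{UU}$ has positive eigenvalues, and it is symmetric exactly under the stated condition on degrees. ∎

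With a non-real eigenvalue, divergence is the generic behavior in every dimension.

**Theorem 4.3.** *Suppose $H\succ0$ and $\ell^\top A=\lambda\ell^\top$ for a complex vector $\ell$ and some $\lambda\notin\mathbb R$. If $\ell^\top b\ne0$, then CG never terminates and $\sum_t\|r_t\|^{-2}<\infty$. In particular $\|e_t\|\to\infty$.*

*Proof Sketch.* The vectors $q_t$ and $r_{t+1}$ are polynomials in $A$ applied to $b$. The product of these polynomials has only positive roots, and its modulus is bounded below away from the real axis, uniformly in $t$. Harnack's inequality then compares its values at $\lambda$ and at $-\Lambda$. The first is $O(s_{t+1})$, and the second is at least $\exp(c_1+\dots+c_t)$. The comparison forces $\sum_tc_t^2<\infty$. The full proof is in Appendix B. ∎

A quantitative form of this argument, also in Appendix B, shows that no stopping rule can do much better than Theorem 3.2.

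**Theorem 4.4.** *There is an absolute constant $C$ with the following property. For all $\kappa\ge2$ and $0<\eta\le1$, there are a unit vector $b$ and a matrix with $\mu=1$, $\Lambda=\kappa$ and asymmetry $\eta$ such that*
$$\inf_t\|e_t\|\ge\exp\Big(-C\Big(1+\frac1{\eta\sqrt\kappa}\Big)\log\frac\kappa\eta\Big).$$

## 5 Guarantees and Limits for Harmonic Labeling

We return to $A=I-P_{UU}$ and $b=P_{UL}f_L$. Here the asymmetry is controlled by the variation of degrees along edges.

**Theorem 5.1.** *Let $\lambda$ be the smallest eigenvalue of $I-P_{UU}$. Suppose $D_u\le e^\delta D_v$ for all adjacent $u,v\in U$, where $0<\delta\le\sqrt\lambda$. Then*
$$\|x_t-f_U\|\le\frac{7\sqrt n}\lambda\,e^{-t\sqrt\lambda/16}\qquad\text{for all }t\le\frac{\sqrt\lambda}{2\delta}.$$

The proof is in Appendix D. The largest eigenvalue of $I-P_{UU}$ lies in $[1,2]$, so the iteration count of Sharma and Jones (2023) is $O(\lambda^{-1/2}\log\frac n{\epsilon\lambda})$. Theorem 5.1 shows that a count of this order gives $\epsilon$-accurate soft labels when $\delta$ is at most a small constant times $\lambda/\log\frac n{\epsilon\lambda}$.

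Graph matrices have real spectrum, so Theorem 4.3 does not apply to them. Theorem 4.1 does, but a plane has measure zero in higher dimensions. The next result shows that a skew plane at the bottom of the spectrum attracts nearby runs.

**Theorem 5.2.** *Let $A_0$ have positive definite symmetric part, and let $b_0$ be a forward vector in a skew plane $E$ of $A_0$. Suppose the eigenvalues of $A_0$ on the quotient by $E$ are real and exceed every real eigenvalue of $A_0|_E$. Fix a unit vector $v_*\in E$ and $\gamma>0$. Then for all $(A,b)$ in a neighborhood of $(A_0,b_0)$, we have $\|r_t\|=\Theta(t)$, and $r_t/\|r_t\|$ is within $\gamma$ of $v_*$ for a set of $t$ of positive lower density.*

*Proof Sketch.* When $s_t$ is large, CG is an Euler scheme with step $1/s_t$ for a flow on orthonormal pairs of vectors. Rotation in $E$ is a periodic orbit of this flow, and each turn multiplies $s_t$ by a constant greater than one. Transverse perturbations satisfy a damped oscillator equation with periodic coefficients. Such equations can be unstable through resonance, but an integral identity and Wirtinger's inequality exclude this here. The full proof is in Appendix C. ∎

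For a graph with $H\succ0$, the theorem gives an open set of divergent right-hand sides whenever the two smallest eigenvalues are simple and their eigenvectors are not orthogonal. Our last result shows that actual labels can produce such right-hand sides.

**Definition 4.** Fix positive integers $n_0<n_1\le2n_0$ and $l_0,l_1$ with $n_i/10\le l_i<n_i$. An instance is *$\rho$-clustered* if it has $n_i$ points of class $i$, of which $l_i$ are labeled, distances within a class are at most $\rho$, and distances across classes lie in $[1-\rho,1+\rho]$.

**Theorem 5.3.** *For every $0<\sigma_{\min}<\sigma_{\max}$ there is $\rho>0$ such that the following hold on the complete graph $G(n-1,\sigma)$, for every $\rho$-clustered instance and every $\sigma\in[\sigma_{\min},\sigma_{\max}]$.*

1. *CG never breaks down, and $\|x_t-f_U\|=\Theta(t)$, with constants depending on the instance and $\sigma$.*
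2. *Rounding $x_t$ misclassifies every unlabeled point, for a set of $t$ of positive lower density.*
3. *If $\sigma\le1/2$, rounding $f_U$ classifies every point correctly.*

*Moreover, for the $0$-clustered instance, as $\sigma\to0$ we have $\eta=\Theta(e^{-1/\sigma^2})$ and $\inf_t\|x_t-f_U\|=e^{-\Theta(1/\eta)}$.*

*Proof Sketch.* For $\rho=0$, the vectors that are constant on each class form an invariant plane. It is skew because the two classes have different degrees. A single inequality shows both that it carries the two smallest eigenvalues and that $b$ is forward. We then apply Theorem 5.2. The full proof is in Appendix D. ∎

The last statement shows that the dependence on $\eta$ in Theorem 3.2 is tight for graphs. Divergence also occurs on sparse graphs of arbitrary size. Take distant identical copies of an instance with $n_0=3$ and $n_1=4$. Then $G(6,\sigma)$ is a disjoint union of the corresponding complete graphs, and CG performs the same iteration on each copy.

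**Remark 2.** The remedy is standard. If the inner products in Definition 1 are replaced by $\langle x,y\rangle=\sum_uD_ux_uy_u$, then $I-P_{UU}$ is self-adjoint and the classical bound holds for all $t$. Our results are consistent with the experiments of Sharma and Jones (2023), which use at most 20 iterations, since divergence can take very long to affect the labels. Their Algorithm 3 uses a symmetric matrix and is unaffected.

## 6 Conclusion

Approximate symmetry is enough for CG to reach exponentially small error at the accelerated rate, while exact symmetry is necessary for convergence on all right-hand sides. Both effects occur in harmonic labeling, so running the unmodified solver longer can turn correct predictions into wrong ones.

Some questions remain. For graph matrices we prove divergence on open sets, and we do not determine the measure of the set of all divergent right-hand sides. The matrices in Theorem 4.4 are not graph Laplacians, and a logarithmic factor separates that bound from Theorem 3.2. When $H$ is indefinite, which can happen if labels are very scarce, we show only that breakdown is possible.

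## Appendix A. Proof of Theorem 3.2

We may assume $r_t\ne0$. For $j\le t$, define
$$y_j=\sqrt{\mu N_j\Phi_j},\qquad z_j=\sqrt{m_j\|r_j\|^2/\Lambda}.$$
By (4) and Lemma 3.1,
$$\Lambda z_j^2=r_j^\top Hq_j+q_j^\top Sr_j+2\sum_{i=1}^{j-1}q_i^\top Sr_i.$$
We have $\|q_i\|_H\|r_i\|_H\le\Lambda z_i$ and $q_0^\top Sr_0=0$. Hence $z_j^2\le z_j+2\eta\sum_{i=1}^jz_i$.

Similarly, $y_j^2=\mu q_j^\top e_j+\mu K_j$. Here $\mu|q_j^\top e_j|\le y_j$, and since $m_i\ge\mu N_i$,
$$\mu|K_{i+1}-K_i|\le2\eta\mu N_i\sqrt{\Phi_i/m_i}\le2\eta y_i.$$
Hence $y_j^2\le y_j+2\eta\sum_{i=0}^{j-1}y_i$. Applying each inequality at an index where the running maximum is attained gives
$$y_j,\,z_j\le1+2\eta j.\tag{6}$$
The bound for all $t$ follows, because $\mu^2\|e_t\|^2\le\mu\Phi_t=y_t^2/N_t\le y_t^2\|b\|^2$. It also gives the first bound at $t=0$.

Now let $t\ge1$ and $\eta t\le1$. Put $\delta_j=(m_j\Phi_j)^{-1/2}$. By Lemma 3.1 and (3),
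$$\frac{\Phi_{j+1}}{\Phi_j}\le1-\delta_j^2+2\eta\delta_j\le e^{2\eta^2-\delta_j^2/2},\qquad \frac{N_{j-1}}{N_j}\le e^{-c_j^2}.$$
The two gains satisfy
$$c_j^2+\frac{\delta_j^2}2\ge\sqrt2\,c_j\delta_j=\frac{\sqrt{2/\kappa}}{y_jz_j}\ge\frac{\sqrt{2/\kappa}}{(1+2\eta j)^2}.$$
Comparison with an integral gives $\sum_{j=1}^{t-1}(1+2\eta j)^{-2}\ge t/(1+2\eta t)-1\ge t/3-1$. Also $\eta^2t\le1$. Therefore
$$\frac{\Phi_t}{N_{t-1}}\le\frac{\Phi_0}{N_0}\exp\Big(2+\sqrt2-\frac{\sqrt2\,t}{3\sqrt\kappa}\Big).$$
We have $\Phi_0/N_0\le\|b\|^4/\mu$, and $N_{t-1}\Phi_t\le9/\mu$ by (6). Multiplying,
$$\|e_t\|^4\le\frac{\Phi_t^2}{\mu^2}\le9e^{2+\sqrt2}\,\frac{\|b\|^4}{\mu^4}\exp\Big(-\frac{\sqrt2\,t}{3\sqrt\kappa}\Big).$$
Since $9e^{2+\sqrt2}<5^4$ and $\sqrt2/12>1/9$, the theorem follows. ∎

## Appendix B. Non-real Eigenvalues

Assume $H\succ0$ and scale so that $\|b\|=1$. Given a run with $r_0,\dots,r_t\ne0$, define real polynomials by $Q_{-1}=0$, $R_0=1$ and
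$$Q_j=Q_{j-1}+R_j/\|r_j\|^2,\qquad R_{j+1}(z)=R_j(z)-zQ_j(z)/m_j.$$
Then $q_j=Q_j(A)b$ and $r_j=R_j(A)b$. Put $\Pi_t=Q_tR_{t+1}$ and $\tau_t=\sum_{j=1}^tc_j$. Note that $\Pi_t(0)=N_t$.

**Lemma B.1.** *All roots of $\Pi_t$ are real and positive. Moreover, $|\Pi_t(z)|\ge|\operatorname{Im}z|/m_0$ for all $z\in\mathbb C$, and $\Pi_t(-\Lambda)\ge e^{\tau_t}$.*

*Proof.* The recurrences give, by induction, the following form of the Christoffel–Darboux identity:
$$\operatorname{Im}\big(\overline{Q_t(z)}R_{t+1}(z)\big)=-\operatorname{Im}z\sum_{j=0}^t|Q_j(z)|^2/m_j.$$
Since $Q_0=1$, this proves the bound on $|\Pi_t(z)|$. For real $z\le0$, all $Q_j(z)$ and $R_j(z)$ with $j\ge0$ are positive by induction. So all roots are positive.

Now evaluate at $z=-\Lambda$. For $j\ge1$, let $\xi=R_j/(Q_j\|r_j\|^2)\in(0,1)$. Using $m_j\le\Lambda N_j$ and (3),
$$\frac{\Pi_j}{\Pi_{j-1}}=\frac1{1-\xi}\Big(1+\frac\Lambda{\xi m_j\|r_j\|^2}\Big)\ge(1+\xi)\Big(1+\frac{c_j^2}\xi\Big)\ge(1+c_j)^2\ge e^{c_j}.$$
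Finally, $\Pi_0(-\Lambda)\ge1$. ∎

We use three further facts. First, the location of the roots gives $|\Pi_t(x)|\le|\Pi_t(x+\mathrm iy)|$ for real $x,y$, and $|\Pi_t(z)|\le\Pi_t(-\Lambda)$ for $|z|\le\Lambda$. Second, since $c_t\le1$, comparison with an integral gives
$$\sum_{t\ge1}c_te^{-a\tau_{t-1}}\le e^a/a\qquad(a>0).\tag{7}$$
Third, let $\psi$ be positive and harmonic in a half-plane, and let $z,z'$ be at distances $y,y'$ from its boundary. Harnack's inequality (Ransford, 1995, Section 1.3) gives
$$\psi(z)\le\Big(2+\frac{|z-z'|^2}{yy'}\Big)\psi(z').\tag{8}$$

### B.1 Proof of Theorem 4.3

Take $\|\ell\|=1$ and, after conjugating if necessary, $y:=\operatorname{Im}\lambda>0$. By Lemma B.1 and induction, $\ell^\top r_{t+1}=R_{t+1}(\lambda)\,\ell^\top b\ne0$. So the run never terminates. Also,
$$|\Pi_t(\lambda)|\,|\ell^\top b|^2=|\ell^\top q_t|\,|\ell^\top r_{t+1}|\le s_{t+1}.$$
The function $\log(2m_0|\Pi_t|/y)$ is positive and harmonic on $\operatorname{Im}z>y/2$. Apply (8) with $z=-\Lambda+\mathrm iy$ and $z'=\lambda$. We obtain constants $C_1>0$ and $C_2$, independent of $t$, with
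$$\tau_t\le\log|\Pi_t(-\Lambda+\mathrm iy)|\le C_1\log s_{t+1}+C_2.$$
Thus $c_{t+1}\le1/s_{t+1}=O(e^{-\tau_t/C_1})$, and (7) gives $\sum_tc_t^2<\infty$. Since $c_t<1$ for $t\ge1$, (3) shows that $N_t$ is bounded. ∎

### B.2 Proof of Theorem 4.4

Choose $1=a_1<\dots<a_M=\kappa$ with $a_{j+1}\le(1+\eta)a_j$ and $M=O(\eta^{-1}\log\kappa)$. Let $A$ be block diagonal with blocks $a_j\begin{pmatrix}1&\eta\\-\eta&1\end{pmatrix}$, and let $b$ have norm $M^{-1/2}$ in each block. This matrix has the required $\mu$, $\Lambda$ and asymmetry. By Theorem 4.3 and (3), $s_t\to\infty$.

Put $\lambda_j=a_j(1+\mathrm i\eta)$. Every real polynomial $p$ satisfies $\|p(A)b\|^2=M^{-1}\sum_j|p(\lambda_j)|^2$. Hence $|\Pi_t(\lambda_j)|\le Ms_{t+1}$. Define
$$\psi=\log(2\kappa|\Pi_t|/\eta),\qquad Z=2\kappa M/\eta,\qquad Y_t=\log(Zs_{t+1}).$$
Since $m_0\le\kappa$, the function $\psi$ is positive and harmonic on $\operatorname{Im}z>\eta/2$. It satisfies $\psi(\lambda_j)\le Y_t$. In particular $s_{t+1}\ge1/Z$.

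For $x\in[a_j,a_{j+1}]$, comparing $x(1+\mathrm i\eta)$ with $\lambda_j$ in (8) gives $\psi(x(1+\mathrm i\eta))\le10Y_t$. Comparing $-\kappa+\mathrm i\kappa$ with $\lambda_M$ gives $\psi(-\kappa+\mathrm i\kappa)\le22Y_t/\eta$. By the location of the roots,
$$\psi\le10Y_t\ \text{ on }[1,\kappa],\qquad \psi\le22Y_t/\eta\ \text{ on }|z|\le\kappa.\tag{9}$$

The function $\psi$ is subharmonic on $\mathbb C$. So $\psi(0)$ is at most its average against harmonic measure on the boundary of $\{|z|<\kappa\}\setminus[1,\kappa)$ (Ransford, 1995, Section 4.3). A disc automorphism and a square root map this domain to a half-disc, and show that the circle has harmonic measure $\frac4\pi\arctan\kappa^{-1/2}$ at $0$. Together with (9) and Lemma B.1, this yields
$$\log N_t\le\Big(10+\frac{29}{\eta\sqrt\kappa}\Big)Y_t,\qquad s_{t+1}\ge Z^{-1}e^{\eta\tau_t/22}.\tag{10}$$

Let $T\ge1$ be the last index with $s_T\le Z^3$. It exists because $s_1\le\|A\|/\mu\le Z$ and $s_t\to\infty$. Then $Y_{T-1}\le4\log Z$ and $N_T/N_{T-1}\le1+Z^2$.

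For $t>T$, the geometric mean of $s_t>Z^3$ and the second bound in (10) gives $s_t\ge Ze^{\eta\tau_{t-1}/44}$. Also $1/s_t\le2c_t$. By (7),
$$\sum_{t>T}s_t^{-2}\le\frac2Z\sum_{t>T}c_te^{-\eta\tau_{t-1}/44}=O(1).$$
By (3) and (10), $\sup_t\log N_t=O\big((1+\frac1{\eta\sqrt\kappa})\log Z\big)$. The theorem follows from $\log Z=O(\log(\kappa/\eta))$ and $\|e_t\|\ge\|r_t\|/(2\kappa)\ge N_t^{-1/2}/(2\kappa)$. ∎

## Appendix C. Stability of the Divergent Runs

We prove Theorem 5.2. The symbols $\omega$ and $\wedge$ refer to the skew plane $E$ of $A_0$.

### C.1 The limiting flow

For $t\ge1$, let $u_t=q_{t-1}/\|q_{t-1}\|$ and $v_t=r_t/\|r_t\|$. By (2), $(u_t,v_t)$ lies in the compact manifold $\mathcal M$ of orthonormal pairs. Write $F_A(q)=Aq/q^\top Aq$ and $\epsilon=1/s_t$. Then (1) reads
$$q_t=\|q_{t-1}\|\,(u_t+\epsilon v_t),\qquad r_{t+1}=\|r_t\|\,\big(v_t-\epsilon F_A(u_t+\epsilon v_t)\big).$$
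Normalize these vectors and expand in $\epsilon$. For small $\epsilon$ and $A$ near $A_0$, we find that $r_{t+1}\ne0$ and that $(u_t,v_t,\log s_t)$ takes an Euler step of length $\epsilon$ for
$$\dot u=v,\qquad \dot v=-F_{A_0}(u)-gv,\qquad \tfrac{d}{d\theta}\log s=g,\qquad\text{where }g=-v^\top F_{A_0}(u).\tag{11}$$
The error in one step is $O(\epsilon^2+\epsilon\|A-A_0\|)$, uniformly on $\mathcal M$. The first two equations define a smooth flow on $\mathcal M$, with time variable $\theta$.

In positively oriented orthonormal coordinates on $E$, let $u(\theta)=(\cos\theta,\sin\theta)$, $v=\dot u$ and $h=u^\top A_0u>0$. Then
$$A_0u=hu+(\dot h/2-\omega)v.\tag{12}$$
So $(u,v)$ traces a periodic orbit $\Gamma$ of (11). Along it $g=(\omega-\dot h/2)/h$, which has positive mean. The function $h$ has period $\pi$ and satisfies $\dddot h=-4\dot h$.

### C.2 Transverse stability

**Lemma C.1.** *Suppose $\lambda>0$ exceeds every real eigenvalue of $A_0|_E$. Then both Floquet multipliers of*
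$$h\ddot y+(\omega-\dot h/2)\dot y+\lambda y=0\tag{13}$$
*have modulus less than one.*

*Proof.* The multipliers are the eigenvalues of the real $2\times2$ solution map over the period $\pi$. By Liouville's formula their product is $\chi=\exp(-\omega\int_0^\pi d\theta/h)<1$. Non-real multipliers therefore have modulus $\sqrt\chi$. A multiplier of modulus one must be $\pm1$, and it gives a nonzero real $2\pi$-periodic solution $y$.

We show that there is no such solution. All integrals are over $[0,2\pi]$. Multiplying (13) by $\dot y$ and integrating by parts gives $\omega\int\dot y^2=\int\dot h\dot y^2$. Differentiating (13) gives
$$h\dddot y+(\omega+\dot h/2)\ddot y+(\lambda-\ddot h/2)\dot y=0.$$
Multiplying this by $\ddot y$ and integrating gives
$$\omega\int\ddot y^2=-\frac14\int\dddot h\,\dot y^2=\int\dot h\,\dot y^2.$$
Thus $\int\ddot y^2=\int\dot y^2$. By the equality case of Wirtinger's inequality, $y=a+\ell^\top u(\theta)$ for some $a\in\mathbb R$ and $\ell\in E$. By (12), equation (13) becomes
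$$\lambda a+\ell^\top(\lambda I-A_0)u(\theta)=0\quad\text{for all }\theta.$$
Since $\lambda\ne0$ and $\lambda I-A_0$ is invertible on $E$, we get $y=0$.

The admissible $\lambda$ form a half-line, so by continuity it now suffices to treat large $\lambda$. In the variable $\zeta=\int d\theta/\sqrt h$, equation (13) takes the form $y''+\phi y'+\lambda y=0$. Here $\phi$ is periodic and has integral $-\log\chi$ over a period. Substituting $y=Y\exp(-\frac12\int\phi)$ gives $Y''+(\lambda-V)Y=0$, where $V$ is periodic and independent of $\lambda$. The logarithmic derivative of $\lambda Y^2+Y'^2$ is at most $\max|V|/\sqrt\lambda$ in absolute value. Hence the moduli of both multipliers of (13) tend to $\sqrt\chi<1$ as $\lambda\to\infty$. ∎

Let a bar denote the class modulo $E$. Near $\Gamma$, the map $(u,v)\mapsto(\bar u,\bar v)$ vanishes exactly on $\Gamma$. It is a submersion there, because moving $u$ or $v$ orthogonally to $E$ is tangent to $\mathcal M$. So it gives coordinates transverse to $\Gamma$. In these coordinates the linearization of (11) is
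$$h\ddot{\bar u}+(\omega-\dot h/2)\dot{\bar u}+\bar A_0\bar u=0,$$
where $\bar A_0$ is the map induced on the quotient. Its eigenvalues are real by hypothesis, and positive because $A_0$ has positive definite symmetric part. Triangularizing $\bar A_0$ and applying Lemma C.1 shows that all transverse multipliers of $\Gamma$ have modulus less than one.

Under this condition, the Andronov–Witt theorem (Hartman, 1964, Theorem IX.11.1) gives a compact neighborhood $\mathcal N$ of $\Gamma$ and constants $C,a>0$ with the following property. Every trajectory starting in $\mathcal N$ stays within $Ce^{-a\theta}$ of a time shift of the periodic solution.

### C.3 From the flow to the iteration

We can therefore choose $T$ so that every trajectory starting in $\mathcal N$ has these properties:

- For $\theta\in[T,T+1]$ it lies in a fixed compact subset of the interior of $\mathcal N$, and $\int_0^\theta g\ge2$.
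- At some time in $[1,T-1]$, its component $v$ is within $\gamma/3$ of $v_*$.

Suppose a run of CG reaches $(u_t,v_t)\in\mathcal N$ with $s_t=s\ge s_*$, where $s_*$ is a large constant. Form a *block* by continuing until the sum of the step lengths first exceeds $T$. Each step changes $\log s_t$ by $O(1/s_t)$. Hence $s_t=\Theta(s)$ throughout the block, and the block has $\Theta(s)$ steps.

By the discrete Gronwall inequality, the block stays within $O(1/s+\|A-A_0\|)$ of the solution of (11) with the same initial value. So if $s_*$ is large and $A$ is close to $A_0$, the block ends in $\mathcal N$ with $s_t\ge2s$. Since $v_t$ moves by $O(1/s)$ per step, it is also within $\gamma$ of $v_*$ for $\Omega(s)$ steps of the block.

We may repeat this forever. The block lengths grow geometrically, which gives $s_t=\Theta(t)$ and the density claim. By (3), $N_t$ is bounded and $\|r_t\|=\Theta(t)$.

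It remains to start the first block. For $(A_0,b_0)$, the proof of Theorem 4.1 shows that $u_t\wedge v_t=1$ and $s_t\to\infty$. So at some fixed time, $(u_t,v_t)\in\Gamma$ and $s_t>s_*$. The state at that time depends continuously on $(A,b)$, so every nearby run starts a block. ∎

## Appendix D. Proof Details from Section 5

### D.1 Proof of Theorem 5.1

For $u,v\in U$, let $M_{uv}=w(u,v)/\sqrt{D_uD_v}$ and $\delta_{uv}=\frac12\log(D_v/D_u)$. The matrix $M$ is symmetric, nonnegative and similar to $P_{UU}$, so $\|M\|=1-\lambda$. Since $P_{uv}=M_{uv}e^{\delta_{uv}}$,
$$(I-H)_{uv}=M_{uv}\cosh\delta_{uv},\qquad S_{uv}=-M_{uv}\sinh\delta_{uv}.$$
Entrywise comparison gives $\|H-(I-M)\|\le\cosh(\delta/2)-1\le\lambda/4$. Thus $H\succeq\frac34(I-M)$, $\mu\ge3\lambda/4$ and $\Lambda\le2$. In particular $\kappa\le3/\lambda$.

Write $x_u=\sqrt{D_u}\,\xi_u$ and $y_u=\sqrt{D_u}\,\zeta_u$. Then
$$|x^\top Sy|\le\sinh(\delta/2)\sum_{u<v}w(u,v)\big(|\xi_u||\zeta_v-\zeta_u|+|\zeta_u||\xi_v-\xi_u|\big).$$
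We have
$$\sum_{u<v}w(u,v)\xi_u^2\le\|x\|^2\le\frac4{3\lambda}\|x\|_H^2,\qquad \sum_{u<v}w(u,v)(\xi_u-\xi_v)^2\le x^\top(I-M)x\le\frac43\|x\|_H^2,$$
and the same holds for $\zeta$ and $y$. Cauchy–Schwarz gives $\eta\le\frac83\sinh(\delta/2)/\sqrt\lambda\le2\delta/\sqrt\lambda$. Now apply Theorem 3.2 with $\|b\|\le\sqrt n$. ∎

### D.2 Proof of Theorem 5.3

First take $\rho=0$ and any $\sigma>0$, and put $w=e^{-1/\sigma^2}\in(0,1)$. Let $U_i$ be the unlabeled part of class $i$, with size $a_i=n_i-l_i\ge1$. The degrees in the two classes are
$$D_0=n_0-1+wn_1,\qquad D_1=n_1-1+wn_0.$$
We have $D_1-D_0=(1-w)(n_1-n_0)>0$. Also $D_1\le3D_0$, because $n_0\ge2$ and $n_1\le2n_0$.

Let $E$ be the span of the orthonormal vectors $\varepsilon_i=\mathbf 1_{U_i}/\sqrt{a_i}$. Both $E$ and $E^\perp$ are invariant under $A=I-P_{UU}$. On $E^\perp$ the matrix is symmetric, with eigenvalues among $1+1/D_0$ and $1+1/D_1$. In the basis $(\varepsilon_0,\varepsilon_1)$,
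$$A|_E=\begin{pmatrix}(l_0+wn_1)/D_0&-w\sqrt{a_0a_1}/D_0\\-w\sqrt{a_0a_1}/D_1&(l_1+wn_0)/D_1\end{pmatrix},\qquad b=\begin{pmatrix}b^{(0)}\\b^{(1)}\end{pmatrix}=l_1\begin{pmatrix}w\sqrt{a_0}/D_0\\\sqrt{a_1}/D_1\end{pmatrix}.$$
So $E$ is a skew plane, with $\varepsilon_1\wedge\varepsilon_0=1$ and $\omega=\frac12w\sqrt{a_0a_1}\,(1/D_0-1/D_1)$. We check the other hypotheses of Theorem 5.2.

*The symmetric part is positive definite.* Its block on $E$ has positive diagonal. The determinant of that block is positive because
$$(l_0+wn_1)(l_1+wn_0)\ge w^2\big(\sqrt{l_0l_1}+\sqrt{n_0n_1}\big)^2\ge1.21\,w^2n_0n_1,$$
whereas
$$w^2a_0a_1\frac{(D_0+D_1)^2}{4D_0D_1}\le0.81\cdot\frac43\,w^2n_0n_1=1.08\,w^2n_0n_1.$$

*The plane carries the two smallest eigenvalues.* Since $n_1-n_0<D_1$,
$$\Delta:=(1-w^2)a_0-\frac{D_1-D_0}{D_1}=(1-w)\Big((1+w)a_0-\frac{n_1-n_0}{D_1}\Big)>0.$$
The symmetric matrix
$$\begin{pmatrix}D_0&0\\0&D_1\end{pmatrix}\Big(\big(1+\tfrac1{D_1}\big)I-A|_E\Big)=\begin{pmatrix}a_0-1+D_0/D_1&w\sqrt{a_0a_1}\\w\sqrt{a_0a_1}&a_1\end{pmatrix}$$
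has positive diagonal and determinant $a_1\Delta$, so it is positive definite. Both eigenvalues of $A|_E$ are therefore real and less than $1+1/D_1<1+1/D_0$.

*The right-hand side is forward.* Both coordinates of $b$ are positive, and
$$\frac{Ab\wedge b}{b^{(0)}b^{(1)}}=\Big(\frac{l_1+wn_0}{D_1}-\frac{w^2a_0}{D_0}\Big)-\Big(\frac{l_0+wn_1}{D_0}-\frac{a_1}{D_1}\Big)=\frac\Delta{D_0}>0.$$

Call this system $(A_0,b_0)$. Apply Theorem 5.2 with $v_*$ a positive multiple of $A_0(\mathbf 1_{U_1}-\mathbf 1_{U_0})$ and with $\gamma$ small. Statement 1 follows for all nearby systems.

For those systems, when $r_t/\|r_t\|$ is within $\gamma$ of $v_*$, the vector $A^{-1}r_t/\|r_t\|$ is positive on $U_1$ and negative on $U_0$, with entries bounded away from zero. Along these times, $x_t=f_U-A^{-1}r_t$ tends to $-\infty$ on $U_1$ and to $+\infty$ on $U_0$. This proves statement 2 for all nearby systems.

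At $\rho=0$ the exact soft labels take a constant value $f_i\in[0,1]$ on $U_i$. The harmonic equations give
$$f_0\le\frac{wn_1}{l_0+wn_1},\qquad 1-f_1\le\frac{wn_0}{l_1+wn_0}.$$
If $\sigma\le1/2$, then $w<1/20$ and both bounds are strictly less than $1/2$. So statement 3 also holds for nearby systems.

The system depends continuously on the distances and on $\sigma$. Compactness of $[\sigma_{\min},\sigma_{\max}]$ gives a single $\rho>0$ that works for the whole range.

Finally, let $\rho=0$ and $w\to0$, with the class sizes and label counts fixed. Then $\mu$, $\Lambda$, $\|A\|$ and $\|b\|$ are $\Theta(1)$, while $\omega$, $\eta$ and $\sin\angle(b,Ab)$ are $\Theta(w)$. Theorem 3.2 at $t=\lfloor1/\eta\rfloor$ and Theorem 4.1 together give $\inf_t\|x_t-f_U\|=e^{-\Theta(1/\eta)}$. ∎
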